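\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{prp}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Short Proof of the Oracle Inequalities for\\ Structured, Sparse Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We give a short, self-contained proof of Percival's oracle inequalities for structured, sparse aggregation, covering both structural penalties and overlapping groups. The set function bound comes from a differential inequality for the normalizing constant of the weights. The convex norm bound follows by averaging the set function bound over an independent thinning of the comparison vector. This removes the multinomial approximation lemmas, integer rounding and case analysis from that step. It also lowers the constant $11$ to $15/2$ and eliminates an additive logarithmic term. The original statements need a few corrections, which we identify and justify by counterexamples.

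\section{Introduction}

In regression with many candidate covariates, an alternative to selecting one model is to average the least squares fits of all models. The weights can favor models that are small, and also models that respect a known structure, such as a grouping of the covariates. An oracle inequality then compares the risk of the average with the error of any fixed coefficient vector $\beta$, up to a remainder that measures the complexity of $\beta$.

\citet{RT11} proved such inequalities for ordinary sparsity, with a remainder that adapts to the rank of the design and to the $\ell_0$ and $\ell_1$ norms of $\beta$. \citet{P11} extended them to structural penalties and overlapping groups. Both papers quote the mixing inequality of \citet{LB06} to get an $\ell_0$ bound. They then pass to a convex norm by Maurey's method \citep{Pis81}, which approximates $\beta$ by an average of $k$ random draws. In the structured case, this passage takes one approximation lemma for coordinates and another for groups, a lemma in two cases that inserts them into the penalized criterion, and an optimization over $k\geq1$ imported from \citet{RT11}. Later work uses the same tools: \citet{RT12} obtain group sparsity bounds from the mixing inequality, and \citet{DRXZ14} extend the Maurey step to $\ell_q$ norms.

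In this paper, we do not fix the number of draws. We keep each coordinate or group of $\beta$ independently, apply the $\ell_0$ bound to the resulting random vector, and take expectations. The penalty is concave, so only the expected number of retained terms matters. This number need not be an integer and may be less than one. We can therefore set it by an explicit formula, and one computation handles both kinds of structure. We also prove the mixing inequality in a few lines, so that the argument relies only on Gaussian integration by parts and Jensen's inequality.

The ingredients have earlier sources. Lemma~\ref{mix} is the inequality of \citet{LB06}, and our proof is a compact rearrangement of their unbiased risk argument. It uses the Laplacian risk formula of \citet{S81}, whose use for mixtures goes back to \citet{G86}. Approximation by a random sparse vector is Maurey's idea, and independent thinning with rescaling is standard in gradient compression; see \citet{W18} and the references there. The step we have not seen elsewhere is to average the oracle inequality itself, penalty included, over the thinning.

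Sections~\ref{spa} and~\ref{structured} define the estimators. Section~\ref{theory} states the results and compares them with the original ones, and Section~\ref{conclusion} concludes. The complete proof is in Appendices~\ref{setbounds}--\ref{specific}. Appendix~\ref{examples} contains the counterexamples.

\section{Sparsity Pattern Aggregation}
\label{spa}

We observe $y=\eta+\epsilon$, where $\eta\in\mathbb{R}^n$ is arbitrary, $\epsilon\sim N(0,\sigma^2I_n)$, and $\sigma>0$ is known. The design $X=[x_1,\ldots,x_M]$ is a fixed $n\times M$ matrix of rank $R\geq1$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_n^2=\|v\|^2/n$, and $\cI=\{1,\ldots,M\}$.

For a pattern $S\subseteq\cI$, let $\hb_S$ be a least squares estimate supported in $S$, and let $d_S=\min(|S|,R)$. Given a prior $\pi$ on patterns, the aggregate is:
\begin{align}
\label{estimator}
\hb=\frac{\sum_S\pi_Sz_S\hb_S}{\sum_S\pi_Sz_S},
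\qquad
z_S=\exp\left(-\frac{\|y-X\hb_S\|^2}{4\sigma^2}-\frac{d_S}{2}\right).
\end{align}

The prior is built from a family of \emph{admissible} patterns containing $\emptyset$ and $\cI$, a set function $m\geq0$ on this family with $m(\emptyset)=0$, and a constant $C\geq1$:
\begin{align}
\label{prior}
\pi_S=
\begin{cases}
\frac1H\left(\frac{m(S)}{2eC}\right)^{m(S)} & S\neq\cI \text{ admissible},\ |S|\leq R,\\
\frac12 & S=\cI,\\
0 & \text{otherwise}.
\end{cases}
\end{align}
Here $0^0=1$, and $H$ makes the total mass one. The remainders in our bounds involve two functions, both defined to vanish at zero:
\begin{align}
\psi(t)=t\log\left(1+\frac{eC}{t}\right),
\qquad
\Phi(L)=\frac{15}{2}L\sqrt{\log\left(1+\frac{3eC}{L}\right)}.
\end{align}
Since $\psi''(t)=-(eC)^2/\{t(t+eC)^2\}$, the function $\psi$ is concave. Being nonnegative on $[0,\infty)$, it is also nondecreasing.

\section{Structured, Sparse Aggregation}
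\label{structured}

\citet{P11} considers two instances of the prior in Equation~\ref{prior}.

\subsection{The Penalized Estimator}

Let $c:2^{\cI}\to[0,M]$ be a structural penalty with $c(\emptyset)=0$. The estimator $\hb^{SSA}$ takes every pattern to be admissible, with
\[
m(S)=|S|+c(S),\qquad C=M.
\]
We write $M_c(\beta)=m(\supp\beta)$.

\subsection{The Grouped Estimator}

Let $\cG$ be a collection of possibly overlapping groups with union $\cI$. The estimator $\hb^{GSA}$ takes the unions of groups to be admissible, with
\[
m(S)=\text{the least number of groups whose union is }S,\qquad C=|\cG|.
\]
Let $\|\beta\|_{0,\cG}$ be the least number of groups that cover $\supp\beta$. This is at most $m(S)$ for every admissible $S\supseteq\supp\beta$, with equality for some such $S$. The associated convex norm is that of \citet{JOV09}:
\[
\|\beta\|_{1,\cG}=\min\Big\{\sum_{g\in\cG}\|v_g\|:\ \beta=\sum_{g\in\cG}v_g,\ \supp v_g\subseteq g\Big\}.
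\]

\section{Theoretical Properties}
\label{theory}

Our propositions carry the same numbers as their counterparts in \citet{P11}.

\subsection{Structurally Penalized $\ell_0$ Norm}

\begin{prp}
\label{pen0}
For every $\beta\in\mathbb{R}^M$:
\[
\E\|X\hb^{SSA}-\eta\|_n^2\leq\|X\beta-\eta\|_n^2
+\frac{\sigma^2}{n}\Big[\min\big\{R,\,9\psi(M_c(\beta))\big\}+8\log2\Big].
\]
\end{prp}

\begin{prp}
\label{pen1}
Suppose that $\|x_j\|_n\leq1$ for all $j$, and that $m(S)\leq\gamma|S|$ for all $S$. Then for every $\beta\in\mathbb{R}^M$, with $L=\sqrt{\gamma n}\,\|\beta\|_1/\sigma$:
\[
\E\|X\hb^{SSA}-\eta\|_n^2\leq\|X\beta-\eta\|_n^2
+\frac{\sigma^2}{n}\Big[\min\big\{R,\,9\psi(M_c(\beta)),\,\Phi(L)\big\}+8\log2\Big].
\]
\end{prp}

\subsection{Grouped $\ell_0$ Norm}

The grouped results use Assumption~2 of \citet{P11}.

\begin{asm}
\label{groupasm}
If $0<\|\beta\|_0<R$, then $\|\beta\|_0\leq\psi(\|\beta\|_{0,\cG})$.
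\end{asm}

\begin{prp}
\label{grp0}
Under Assumption~\ref{groupasm}, for every $\beta\in\mathbb{R}^M$:
\[
\E\|X\hb^{GSA}-\eta\|_n^2\leq\|X\beta-\eta\|_n^2
+\frac{\sigma^2}{n}\Big[\min\big\{R,\,9\psi(\|\beta\|_{0,\cG})\big\}+8\log2\Big].
\]
\end{prp}

\begin{prp}
\label{grp1}
Suppose in addition that $\|Xv\|_n\leq\kappa\|v\|$ for every $v$ supported in a single group. Then for every $\beta\in\mathbb{R}^M$, with $L=\kappa\sqrt n\,\|\beta\|_{1,\cG}/\sigma$:
\[
\E\|X\hb^{GSA}-\eta\|_n^2\leq\|X\beta-\eta\|_n^2
+\frac{\sigma^2}{n}\Big[\min\big\{R,\,9\psi(\|\beta\|_{0,\cG}),\,\Phi(L)\big\}+8\log2\Big].
\]
\end{prp}

\subsection{Discussion of the Results}
\label{discussion}

Written out, the convex norm remainder in Proposition~\ref{pen1} is
\[
\frac{\sigma^2}{n}\Phi(L)=\frac{15}{2}\,\frac{\sigma\sqrt\gamma\,\|\beta\|_1}{\sqrt n}
\sqrt{\log\left(1+\frac{3eM\sigma}{\|\beta\|_1\sqrt{\gamma n}}\right)}.
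\]
The original Propositions~2 and~4 have $11$ in place of $15/2$, and a further term $9\sigma^2\log(1+eC)/n$. For ordinary sparsity, \citet[Theorem~3.2]{RT11} remove this term when $\langle X\beta,\eta\rangle\leq\|X\beta\|^2$. We need no such condition. We also omit Percival's Assumption~1, which always holds.

The original inequalities display $\|X\beta-y\|_2^2$, which would make their right sides random. We read this as the normalized distance to the mean, $\|X\beta-\eta\|_n^2$, as in the results of \citet{RT11} that they extend. Three further corrections are needed. Appendix~\ref{examples} shows that the statements are false if any one of them is omitted.

\begin{itemize}
\item \textbf{The rank term.} The first entry of the minimum in Propositions~2 and~4 is printed as $\sigma^2/n$. It should be $\sigma^2R/n$.

\item \textbf{The full model.} The printed weights have $|S|$ in place of $d_S$. Among patterns with positive prior mass this affects only $S=\cI$, and only when $M>R$. The rank bound can then fail. Appendix~\ref{variants} gives bounds that hold for the printed weights.

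\item \textbf{Normalization of groups.} The original Proposition~4 has no factor $\kappa$. This is correct when the groups are normalized, so that $\kappa=1$. The column normalization $\|x_j\|_n\leq1$ only guarantees $\kappa=\max_g\sqrt{|g|}$.
\end{itemize}

\section{Conclusion}
\label{conclusion}

The structured sparse oracle inequalities rest on the concavity of two functions. Concavity of $-z\log z$ carries a bound for single models over to their mixture, and concavity of $\psi$ carries the set function bound over to the convex norm. The second step uses nothing else about the estimator, so it applies to any procedure with a set function bound of the same form.

\appendix

\section{Proof and Theoretical Framework}

Dividing $y$, $\eta$ and $X$ by $\sigma$ does not change $\hb$. We therefore take $\sigma=1$ and bound
\[
\rho=\E\|X\hb-\eta\|^2.
\]
Multiplying by $\sigma^2/n$ restores the original units.

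\subsection{Priors and Set Function Bounds}
\label{setbounds}

Let $r_S$ be the dimension of the span of $\{x_j:j\in S\}$, and let $Q_S$ be the orthogonal projection onto its orthogonal complement. Note that $r_S\leq d_S$.

\begin{lem}[\citealp{LB06}]
\label{mix}
If $\pi_S>0$, then $\rho\leq\|Q_S\eta\|^2+2d_S-r_S+4\log(1/\pi_S)$.
\end{lem}

\begin{proof}
Regard $z_T=\exp(-\|Q_Ty\|^2/4-d_T/2)$ and $Z=\sum_T\pi_Tz_T$ as functions of $y$. Differentiating,
\[
\nabla z_T=-\tfrac12z_TQ_Ty,
\qquad
\Delta z_T=\left(\frac{\|Q_Ty\|^2}{4}-\frac{n-r_T}{2}\right)z_T
\leq-z_T\log z_T-\frac n2z_T.
\]
Average both relations over $\pi$, and put $h=\nabla Z/Z$. Since $-z\log z$ is concave,
\[
X\hb=y+2h,
\qquad
\operatorname{div}h+\|h\|^2=\frac{\Delta Z}{Z}\leq-\log Z-\frac n2.
\]
The map $h$ is smooth, and it and its first derivatives are $O(1+\|y\|^2)$. Gaussian integration by parts thus gives $\E\langle\epsilon,h\rangle=\E\operatorname{div}h$, and so
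\[
\rho=\E\|\epsilon+2h\|^2=n+4\,\E\big(\operatorname{div}h+\|h\|^2\big)\leq-n-4\,\E\log Z.
\]
Finally, use $Z\geq\pi_Sz_S$ and $\E\|Q_Sy\|^2=\|Q_S\eta\|^2+n-r_S$.
\end{proof}

We make the following assumption on the prior, and verify it for both estimators in Appendix~\ref{specific}.

\begin{asm}
\label{genasm}
We have $H\leq4$. Each admissible $S$ satisfies $|S|\leq\psi(m(S))$ if $|S|<R$, and $R\leq9\psi(m(S))$ if $|S|\geq R$.
\end{asm}

\begin{prp}
\label{gen0}
Under Assumption~\ref{genasm}, for every $\beta$ and every admissible $S\supseteq\supp\beta$:
\[
\rho\leq\|X\beta-\eta\|^2+\min\{R,\,9\psi(m(S))\}+8\log2.
\]
\end{prp}

\begin{proof}
We have $\|Q_{\cI}\eta\|\leq\|Q_S\eta\|\leq\|X\beta-\eta\|$. Lemma~\ref{mix} applied to $\cI$ gives the bound with $R$, which settles the case $|S|\geq R$. If $|S|<R$, apply the lemma also to $S$, and write $m=m(S)$. Since $(2x)^2\leq(1+x)^3$ for $x\geq0$,
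\[
2d_S+4\log(1/\pi_S)\leq2|S|+4m\log\frac{2eC}{m}+8\log2\leq2\psi(m)+6\psi(m)+8\log2.\qedhere
\]
\end{proof}

\subsection{Convex Norm Bounds}
\label{convex}

\begin{prp}
\label{gen1}
Suppose that Assumption~\ref{genasm} holds, and let $\gamma>0$. Let $\beta=\sum_jv_j$ be a finite sum in which, for every $k$, any $k$ of the terms are supported in a common admissible $S$ with $m(S)\leq\gamma k$. Then for every $L\geq\sqrt\gamma\sum_j\|Xv_j\|$:
\[
\rho\leq\|X\beta-\eta\|^2+\Phi(L)+8\log2.
\]
\end{prp}

\begin{proof}
Put $a_j=\|Xv_j\|$, and discard the terms with $a_j=0$; this does not change $X\beta$. The case $L=0$ is Proposition~\ref{gen0} with $S=\emptyset$, so let $L>0$. Fix a real $t>0$ and set $\tau=\sqrt\gamma L/t$. Take independent Bernoulli variables $B_j$ with means $q_j=a_j/(a_j+\tau)$, and define
\[
\widetilde\beta=\sum_j\frac{B_j}{q_j}v_j,\qquad N=\sum_jB_j.
\]
Then $\E\widetilde\beta=\beta$, and
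\[
\E\|X\widetilde\beta-X\beta\|^2=\sum_ja_j^2\Big(\frac1{q_j}-1\Big)=\tau\sum_ja_j\leq\frac{L^2}{t},
\qquad
\gamma\,\E N\leq\frac\gamma\tau\sum_ja_j\leq t.
\]
For every outcome of the $B_j$, Proposition~\ref{gen0} gives $\rho\leq\|X\widetilde\beta-\eta\|^2+9\psi(\gamma N)+8\log2$. We take expectations. As $\psi$ is concave and nondecreasing,
\begin{align}
\label{key}
\rho\leq\|X\beta-\eta\|^2+\frac{L^2}{t}+9\psi(t)+8\log2.
\end{align}
Now let $x=3eC/L$ and $\ell=\log(1+x)$, and choose $t=L/(3\sqrt\ell)$. From $\ell\leq1+x$ we get $1+x\sqrt\ell\leq(1+x)^{3/2}$. Hence
\[
\frac{L^2}{t}+9\psi(t)=3L\sqrt\ell+\frac{3L}{\sqrt\ell}\log\big(1+x\sqrt\ell\big)\leq\frac{15}{2}L\sqrt\ell=\Phi(L).\qedhere
\]
\end{proof}

\subsection{Specific Norms and Set Functions}
\label{specific}

In both cases $C$ is an integer, and $\binom Ck\leq(eC/k)^k$ gives
\begin{align}
\label{count}
2\sum_{k=0}^C\binom Ck\Big(\frac{k}{2eC}\Big)^k\leq2\sum_{k\geq0}2^{-k}=4.
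\end{align}

\begin{proof}[Proof of Propositions~\ref{pen0} and~\ref{pen1}]
The function $t\mapsto(t/(2eM))^t$ decreases on $[0,2M]$, and $|S|\leq m(S)\leq2M$. So $H\leq4$ by Equation~\ref{count}. Also $|S|\leq\psi(|S|)\leq\psi(m(S))$ for every $S$. Thus Assumption~\ref{genasm} holds. Apply Proposition~\ref{gen0} with $S=\supp\beta$. Apply Proposition~\ref{gen1} to the coordinate decomposition $v_j=\beta_je_j$, for which the rescaled design satisfies $\|Xv_j\|\leq\sqrt n\,|\beta_j|/\sigma$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{grp0} and~\ref{grp1}]
At most $\binom Ck$ admissible patterns have $m(S)=k$, so $H\leq4$ by Equation~\ref{count}. Let $S$ be admissible. If $|S|<R$, Assumption~\ref{groupasm} gives $|S|\leq\psi(m(S))$. If $|S|\geq R$, we apply it to a subset of $S$ of size $R-1$ and get $R-1\leq\psi(m(S))$. Since $1\leq\psi(1)\leq\psi(m(S))$, this yields $R\leq2\psi(m(S))$. Thus Assumption~\ref{genasm} holds.

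Apply Proposition~\ref{gen0} with $S$ the union of a smallest cover of $\supp\beta$. Apply Proposition~\ref{gen1} with $\gamma=1$ to a decomposition attaining $\|\beta\|_{1,\cG}$, for which the rescaled design satisfies $\|Xv_g\|\leq\kappa\sqrt n\,\|v_g\|/\sigma$.
\end{proof}

\subsection{Discussion}
\label{variants}

The proof is now complete. We record how it covers the other formulations in \citet{P11}.

\begin{itemize}
\item \textbf{Set functions with values below one.} His general Proposition~5 and Assumption~3 replace $\psi(m)$ by $m\log u$ when $0<m<1$, where $u=1+eC$. Make the same replacement in Assumption~\ref{genasm}. For $0<|S|<R$ it gives $1/m\leq\log u$, so $2eC/m\leq2u\log u\leq u^{7/4}$. The proof of Proposition~\ref{gen0} then goes through with $2+7$ in place of $2+6$.

\item \textbf{Approximation as a hypothesis.} His general Proposition~6 assumes that, for each integer $k\geq1$, some vector with $m\leq k$ has squared error at most $\|X\beta-\eta\|^2+L^2/k$. Take $k=\lceil t\rceil$ and use $\psi(\lceil t\rceil)\leq\psi(t)+\psi(1)$. This gives Equation~\ref{key} with his additive term $9\log(1+eC)$, printed there with $M$ for $C$. The same choice of $t$ finishes the proof.

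\item \textbf{The printed weights.} Lemma~\ref{mix} uses only $d_S\geq r_S$, so it also holds with $d_{\cI}=M>R$. The $\psi$ bound of Proposition~\ref{gen0} then remains valid for $|S|<R$, and the rank bound becomes $2M-R$. In the penalized case, the same computation gives the $\psi$ bound for $|S|=R$. The $\Phi$ bound of Proposition~\ref{pen1} then also remains valid, because $X\widetilde\beta$ can be written using at most $R$ of the retained columns.

\item \textbf{Exact unions.} One may instead read Assumption~\ref{groupasm} as requiring $|S|\leq\psi(m(S))$ only for unions of groups with $|S|<R$. This suffices if every group has fewer than $R$ elements. Indeed, given $|S|\geq R$, add its $m(S)$ groups one at a time until the size first reaches $R$. This shows $R\leq\psi(m(S))+\psi(1)\leq2\psi(m(S))$. With no restriction on the groups, Proposition~\ref{grp0} is false under this reading; see below.
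\end{itemize}

\section{Necessity of the Corrections}
\label{examples}

One design justifies all three corrections of Section~\ref{discussion}. Let $\sigma=1$, fix $d$, and let $n\to\infty$. Take $C=n^2$ disjoint groups of $d$ columns. For $i\leq n$, each column of group $i$ equals $\sqrt n\,e_i$; all other columns are zero. Then $R=n$, $M=dn^2$ and $\|x_j\|_n\leq1$. Assumption~\ref{groupasm} holds once $d\leq\log(1+en)$. For $d=1$, the grouped estimator is also the penalized estimator with $c=0$.

Let $\eta=a(e_1+\cdots+e_s)$, where $a^2=\log n$. We have $(X\hb)_1=wy_1$, where $w$ is the total weight of the patterns containing group $1$. Compare each such pattern $S\neq\cI$ of positive prior mass, made of $k\leq n$ groups, with the pattern obtained by deleting group $1$. Their prior ratio is $k^k/\{2eC(k-1)^{k-1}\}\leq1/n$. Comparing also $\cI$ with $\emptyset$, we obtain
\[
w\leq n^{-1}\exp(y_1^2/4)+2\exp\big(\|y\|^2/4-d_{\cI}/2\big).
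\]
Here $y_1^2=(1+o_P(1))\log n$. If $s$ is fixed, then $\|y\|^2=n+o_P(n)$, so $w\to0$ in probability for either choice of $d_{\cI}$. If $s=n$, then $\|y\|^2=O_P(n\log n)$, so the same holds for $d_{\cI}=M$. In these cases, symmetry and Fatou's lemma give
\[
\rho\geq s\,\E(wy_1-a)^2\geq(1-o(1))\,s\log n.
\]
Let $\beta$ equal $a/(d\sqrt n)$ on the first $s$ groups and zero elsewhere. Then $X\beta=\eta$ and $\sqrt n\,\|\beta\|_{1,\cG}=sa/\sqrt d$. Each of the following contradicts the lower bound.

\begin{itemize}
\item \textbf{The rank term.} For $d=1$ and $s=100$, the entry $\sigma^2/n$ would give $\rho\leq(18+o(1))\log n$.
\item \textbf{The full model.} For $d=1$, $s=n$ and $d_{\cI}=M$, the rank bound would give $\rho\leq n+8\log2$.
\item \textbf{Normalization of groups.} For $d=1000$ and $s=100$, the original Proposition~4 would give $\rho\leq(11s\sqrt{2/d}+18+o(1))\log n$, which is eventually below $68\log n$.
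\end{itemize}

Finally, some condition on patterns with $|S|\geq R$ is needed in Assumption~\ref{genasm}, although Percival's Assumption~3 has none. Let $X=\sqrt n\,I_n$, so that every estimator has $\sup_\eta\rho\geq n$. Take $C=n$, $m(\cI)=1$, and $m(S)=|S|$ otherwise. The conditions on $H$ and on smaller patterns hold, yet Proposition~\ref{gen0} would give $\sup_\eta\rho=O(\log n)$. The same design with the single group $\cG=\{\cI\}$ refutes Proposition~\ref{grp0} under the unrestricted exact union reading.

\end{document}
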